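# A Sensitivity Theorem for Labeled Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a score vector on $n$ vertices whose tournaments have $N\ge 1$ directed 3-cycles. We show that any set containing more than half of these tournaments has a member with at least $\sqrt N$ 3-cycle reversals that stay in the set. Huang's theorem on the hypercube is a special case. The bound is tight up to a constant factor for every score vector with $N=\Omega(n^3)$, and asymptotically exact when the slack in Landau's inequalities is $o(N^{1/3})$. For an arbitrary score vector, the best possible bound lies between $N^{1/2}$ and $O(N^{3/5})$. MSC: 05C20, 05C35, 05C50.

## 1 Introduction

A *tournament* on $[n]=\{1,\dots,n\}$ has one arc between each two vertices, and its *score vector* $\mathbf s$ lists the out-degrees. The tournaments with score vector $\mathbf s$ form the *interchange graph* of Brualdi and Li [4], in which two tournaments are adjacent if they differ by the reversal of a 3-cycle. This graph is bipartite and regular. Its degree $N_{\mathbf s}$ is the number of 3-cycles in any of its tournaments.

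McShine [18] proved that the lazy walk on this graph mixes in $O(N_{\mathbf s}\log n)$ steps. Her coupling pairs the moves at adjacent tournaments along squares of the graph, just as one would in a cube of dimension $N_{\mathbf s}$. The resemblance is only local: the degree can be of order $n^3$, while there are at most $2^{\binom n2}$ vertices.

We ask whether a global property of the cube survives all the same. One class of the bipartition contains half of the tournaments and spans no edge. *How large a degree is forced in a set containing more than half?* Call the answer $f(\mathbf s)$. For the $d$-cube the answer is $\lceil\sqrt d\,\rceil$, by a theorem of Huang [12] and a construction of Chung, Füredi, Graham and Seymour [6]. Huang asked for which other graphs his method gives a tight bound. Square-root lower bounds are known for abelian Cayley graphs [2, 19]. On the other hand, there are bipartite Cayley graphs of arbitrarily large degree for which the answer is 1 [9].

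In this note we prove that $f(\mathbf s)\ge\sqrt{N_{\mathbf s}}$ for every score vector. We show that this is the correct order whenever a positive fraction of the triples are 3-cycles, and also whenever Landau's inequalities have slack $O(\sqrt{N_{\mathbf s}})$. In particular, the largest value of $f$ on $n$ vertices is $\Theta(n^{3/2})$, whereas Huang's theorem applied to subcubes cannot give more than $n$. For the remaining score vectors we do not determine the order of $f$, but we prove that $f(\mathbf s)=O(N_{\mathbf s}^{3/5})$ always holds.

The lower bound joins two known ingredients. One is Huang's eigenvalue argument. The other is Kostant's identity for the Laplacian of a nilpotent Lie algebra [17], which we prove directly for tournaments. Brouwer's notes [3], on a construction of Chastkofsky, relate Lie algebra cohomology to graphs which in type $A$ are interchange graphs. See also [7] for tournaments and spinors, and [11] for signed graphs with two eigenvalues.

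Most of our work lies in the upper bounds. They need a small set of arcs that is correlated with the parity of the tournament, which amounts to a non-zero coefficient in the sense of Alon and Tarsi [1]. Such coefficients were obtained for planar graphs by deleting a forest in [16]. Deng and Zhu [8] recently used forest exchanges and cut identities to study spanning Alon–Tarsi subdigraphs. Our Lemma 6 is close to their work and may follow from it, so we include a proof but claim no priority for it.

Section 2 gives the two general tools. Section 3 states the theorem formally and proves it.

## 2 Preliminaries on Induced Subgraphs

Let $G$ be a bipartite graph on a vertex set $\Omega$, regular of degree $N\ge1$. Put $\operatorname{sgn}x=1$ on one class and $\operatorname{sgn}x=-1$ on the other. For $U\subseteq\Omega$ write $\operatorname{sgn}(U)=\sum_{x\in U}\operatorname{sgn}x$. By regularity, $\operatorname{sgn}(\Omega)=0$. Let $f(G)$ be the least maximum degree of an induced subgraph with more than $|\Omega|/2$ vertices.

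The first lemma is Huang's argument [12].

**Lemma 1** *Suppose that signs can be attached to the entries of the adjacency matrix of $G$ so as to give a symmetric matrix $D$ with $D^2=NI$. Then $f(G)\ge\sqrt N$.*

**Proof.** The eigenvalues of $D$ are $\pm\sqrt N$ and its trace is zero, so each eigenspace has dimension $|\Omega|/2$. If $|H|>|\Omega|/2$, some eigenvector $z$ for $\sqrt N$ is therefore supported on $H$. Take $x$ with $|z_x|$ largest. Then $\sqrt N|z_x|=|(Dz)_x|\le\deg_H(x)|z_x|$. □

For upper bounds we adapt the construction of [6], using parity as in Gotsman and Linial [10].

**Definition 2** *A family $W_1,\dots,W_q\subseteq\Omega$ has cost at most $k$ if both of the following hold.*

- *For each $j$, every vertex of $W_j$ has at most $k$ neighbors outside $W_j$.*
- *For each vertex $x$, the number of neighbors of $x$ in $W_j$, summed over all $j$ with $x\notin W_j$, is at most $k$.*

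If two families are combined, the cost is at most the sum of their costs.

**Lemma 3** *If $W_1,\dots,W_q$ has cost at most $k$ and $\operatorname{sgn}(W_1\cap\dots\cap W_q)\neq0$, then $f(G)\le k$.*

**Proof.** By inclusion–exclusion, the indicator of the intersection is a linear combination of the indicators of the unions $\bigcup_{j\in J}W_j$. Hence one such union $U$ has $\operatorname{sgn}(U)\ne0$. By the definition of cost, every vertex lies on at most $k$ edges between $U$ and its complement. Let $\varepsilon=\pm1$ be the sign of $\operatorname{sgn}(U)$, and put

$$H=\{x\in U:\operatorname{sgn}x=\varepsilon\}\cup\{x\notin U:\operatorname{sgn}x=-\varepsilon\}.\tag{1}$$

Then $|H|=|\Omega|/2+|\operatorname{sgn}(U)|$, and every edge inside $H$ joins $U$ to its complement. □

## 3 Induced Subgraphs of the Interchange Graph

### 3.1 The State Space

Let $\mathcal T(\mathbf s)$ be the set of tournaments on $[n]$ in which each vertex $v$ has out-degree $s_v$. We do not require the scores to be sorted. Each member of $\mathcal T(\mathbf s)$ has exactly

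$$N_{\mathbf s}=\binom n3-\sum_v\binom{s_v}2\tag{2}$$

3-cycles, since every other triple has a unique vertex that beats the other two. For $A\subseteq[n]$, each member also has exactly

$$\varphi(A)=\sum_{v\in A}s_v-\binom{|A|}2\tag{3}$$

arcs leaving $A$. The conditions $\varphi(A)\ge0$ are Landau's inequalities. We define the *slack* of $\mathbf s$ as

$$\lambda_{\mathbf s}=\max_k\left(\text{sum of the $k$ smallest scores}-\binom k2\right).$$

If $N_{\mathbf s}\ge1$, then $\lambda_{\mathbf s}\ge1$.

We write $ij$ for the arc $i\to j$, and call it an *upset* if $i<j$. Put $\operatorname{sgn}T=(-1)^{\#\text{upsets of }T}$. Reversing a 3-cycle, a *$\Delta$-reversal*, changes this sign. Thus the interchange graph $G_{\mathbf s}$ is bipartite and $N_{\mathbf s}$-regular. We write $f(\mathbf s)=f(G_{\mathbf s})$.

**Theorem 4** *There is an absolute constant $c$ such that the following hold for every score vector $\mathbf s$ on $n$ vertices with $N=N_{\mathbf s}\ge1$ and slack $\lambda=\lambda_{\mathbf s}$.*

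(a) $f(\mathbf s)\ge\sqrt N$.

(b) $f(\mathbf s)\le(n-2)\lceil\sqrt{n-1}\,\rceil$.

(c) $f(\mathbf s)\le\min\{\sqrt N+c\lambda^{3/2},\ \sqrt{3N}+c\lambda\}$.

(d) $f(\mathbf s)\le cN^{3/5}$.

*In particular, $f(\mathbf s)=\Theta(\sqrt N)$ if $N=\Omega(n^3)$ or $\lambda=O(\sqrt N)$, and $f(\mathbf s)=(1+o(1))\sqrt N$ if $\lambda=o(N^{1/3})$.*

**Remark 1.** For $\mathbf s=(1,1,2,3,\dots,n-3,n-2,n-2)$, the graph $G_{\mathbf s}$ is the $(n-2)$-cube [5]. In this case (a) is Huang's theorem.

**Remark 2.** Call a $\Delta$-reversal *pivotal* for a property $U\subseteq\mathcal T(\mathbf s)$ if it changes whether $U$ holds. Suppose every tournament has fewer than $\sqrt N$ pivotal reversals. Applying (a) to the set (1) shows that $\operatorname{sgn}(U)=0$. Since $G_{\mathbf s}$ is connected, the probability of $U$ under the chain of [18] then converges to its uniform value even if the self-loops are removed, although the chain becomes periodic.

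### 3.2 The Signing

A directed 4-cycle can be reversed by two $\Delta$-reversals in two ways, one for each diagonal. The coupling in [18] pairs these two ways. We choose signs so that they cancel. The resulting identity is a form of Kostant's [17], and the use of anticommuting operators in Huang's argument appears in [15].

**Lemma 5** *The graph $G_{\mathbf s}$ has a symmetric signed adjacency matrix $D$ with $D^2=N_{\mathbf s}I$.*

**Proof.** Take the real vector space whose orthonormal basis is the set of all tournaments on $[n]$, and fix a linear order on the pairs of vertices. For $i\ne j$ define an operator $b_{ij}$ as follows. If $ij\notin T$, then $b_{ij}T=0$. Otherwise $b_{ij}T=(-1)^kT'$, where $T'$ is $T$ with $ij$ reversed and $k$ counts the upsets of $T$ on pairs preceding $\{i,j\}$. Then

$$b_{ij}^{\mathsf T}=b_{ji},\qquad b_{ij}^2=0,\qquad b_{ij}b_{ji}+b_{ji}b_{ij}=I.$$

Operators on different pairs anticommute, because reversing the earlier pair changes the sign attached to the later one.

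For a directed triangle $\Delta=(i,j,k)$ put $C_\Delta=b_{ij}b_{jk}b_{ki}$. This product is unchanged by a cyclic shift of $i,j,k$, and its transpose is the operator of the reversed triangle. Thus $D=\sum_\Delta C_\Delta$ is symmetric, and it maps each tournament to a signed sum of its neighbors. We sort the terms $C_\Delta C_{\Delta'}$ of $D^2$ into four kinds.

- If $\Delta$ and $\Delta'$ have no pair in common, then $C_\Delta C_{\Delta'}+C_{\Delta'}C_\Delta=0$.
- If they have an arc in common, then $C_\Delta C_{\Delta'}=0$.
- Suppose they have exactly one pair in common and traverse it in opposite directions. Then $\Delta=(i,j,k)$ and $\Delta'=(k,l,i)$ for a directed 4-cycle $(i,j,k,l)$ with diagonal $\{i,k\}$, and
$$C_\Delta C_{\Delta'}+C_{\Delta'}C_\Delta=b_{ij}b_{jk}b_{kl}b_{li}\,(b_{ki}b_{ik}+b_{ik}b_{ki})=b_{ij}b_{jk}b_{kl}b_{li}.$$
The other diagonal contributes $b_{jk}b_{kl}b_{li}b_{ij}$, which is the negative of this.
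- If $\Delta$ is the reverse of $\Delta'$, then $C_\Delta C_{\Delta'}=C_{\Delta'}^{\mathsf T}C_{\Delta'}$ fixes the tournaments containing $\Delta'$ and annihilates the others.

Only the last kind survives, so $D^2T=N_{\mathbf s}T$ for $T\in\mathcal T(\mathbf s)$. □

### 3.3 The Forest

For a set $F$ of arcs, let

$$\mu_{\mathbf s}(F)=\sum_{T\in\mathcal T(\mathbf s),\ T\supseteq F}\operatorname{sgn}T.$$

If $F$ does not use the pair $\{i,j\}$, then

$$\mu_{\mathbf s}(F)=\mu_{\mathbf s}(F+ij)+\mu_{\mathbf s}(F+ji).\tag{4}$$

If $F$ contains a directed cycle of length $\ell$, then reversing that cycle multiplies $\mu_{\mathbf s}(F)$ by $(-1)^\ell$. By a *forest* we mean a set of arcs, possibly empty, obtained by orienting an undirected forest.

**Lemma 6** *For every score vector $\mathbf s$ there is a forest $F$ with $\mu_{\mathbf s}(F)\ne0$.*

**Proof.** Call $\mathbf s$ *null* if no such forest exists. A transitive tournament is the only tournament with its score vector, so that vector is not null. Any tournament can be made transitive by reversing arcs one at a time. It is therefore enough to prove the following. Let $T\in\mathcal T(\mathbf s)$ contain $ba$, and let $T'\in\mathcal T(\mathbf s')$ result from reversing this arc. If $\mathbf s$ is null, then so is $\mathbf s'$.

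Write $\mu=\mu_{\mathbf s'}$. If a forest $F$ contains $ab$, then

$$\mu(F)=-\mu_{\mathbf s}(F-ab+ba)=0.\tag{5}$$

Next suppose that a forest $F$ contains a directed path $P$ from $a$ to $b$ of length $\ell\ge2$. Let $F^*$ be $F$ with $P$ reversed. However the arcs of $P$ are oriented, deleting one of them from $F+ab$ leaves a forest containing $ab$. By (4) and (5), each reversal of an arc of $P$ therefore changes the sign of $\mu$, and so

$$\mu(F^*+ab)=(-1)^\ell\mu(F+ab).$$

On the other hand, reversing the cycle $P+ba$ gives

$$\mu(F+ba)=(-1)^{\ell+1}\mu(F^*+ab).$$

Hence $\mu(F)=\mu(F+ab)+\mu(F+ba)=0$.

Now suppose that some forest has $\mu(F)\ne0$. Let $R$ be the set of vertices reachable from $a$ by directed paths in $F$, including $a$ itself. Choose $F$ with $|R|$ as large as possible and, subject to this, with as few arcs as possible. We have just shown that $b\notin R$.

No arc of $F$ leaves $R$. Nor can an arc $ji$ of $F$ enter $R$, for then

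$$\mu(F)=\mu(F-ji)-\mu(F-ji+ij),$$

and both terms on the right vanish by the choice of $F$. Consequently, for $i\in R$ and $j\notin R$, the set $F+ij$ is a forest with a larger reachable set. Applying (3) to $\mathbf s'$ gives

$$\varphi(R)\,\mu(F)=\sum_{i\in R,\ j\notin R}\mu(F+ij)=0.$$

But $\varphi(R)\ge1$, since the arc $ab$ of $T'$ leaves $R$. This is a contradiction. □

For part (d) we need to control the shape of the forest.

**Lemma 7** *The forest in Lemma 6 can be chosen so that every vertex meets at most two of its arcs, and each of its pairs receives both orientations among the members of $\mathcal T(\mathbf s)$.*

**Proof.** Write $\mu=\mu_{\mathbf s}$, and consider the forests with $\mu(F)\neq0$ that have the fewest arcs. By (4), reversing an arc of such a forest changes only the sign of $\mu$. Each of these forests therefore has the second property.

Choose one of them, and a root in each component, so that the sum of the depths of the vertices is as large as possible. Suppose a vertex $a$ has two children $b$ and $c$. Let $F'$ be $F$ without the arcs on $\{a,b\}$ and $\{a,c\}$. Reversing a 3-cycle shows that

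$$\mu(F'+ab+bc+ca)+\mu(F'+ba+cb+ac)=0.$$

If $x,y,z$ are the indicators of the arcs $ab,bc,ca$, then

$$xyz+(1-x)(1-y)(1-z)=1-x-y-z+xy+yz+zx.$$

The terms of degree at most one correspond to forests smaller than $F$, so they contribute nothing. Hence

$$\mu(F'+ab+bc)+\mu(F'+bc+ca)+\mu(F'+ca+ab)=0.$$

The last term is $\pm\mu(F)$, so one of the first two is non-zero. Both belong to forests in which one of $b,c$ has become a child of the other. This increases the sum of the depths, a contradiction. So every vertex has at most one child. □

### 3.4 The Layers

We next find a tournament in $\mathcal T(\mathbf s)$ whose 3-cycles are localized. Fitting a paired comparison model by convex optimization is a standard device; see Joe [14].

**Lemma 8** *There are $T_0\in\mathcal T(\mathbf s)$ and a partition of $[n]$ into possibly empty layers $V_i$, $i\in\mathbb Z$, of sizes $n_i$, such that*

(i) *no arc of $T_0$ goes from $V_i$ to $V_j$ with $j\ge i+3$;*

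(ii) $\sum_i\binom{n_i}3\le\frac{16}3N_{\mathbf s}$;

(iii) $n_i^2\le16\lambda_{\mathbf s}+1$ *for all $i$.*

**Proof.** Minimize $\frac12\sum_{u<v}(p_{uv}-\frac12)^2$ subject to

$$0\le p_{uv}\le1,\qquad p_{uv}+p_{vu}=1,\qquad\sum_{v\ne u}p_{uv}=s_u.$$

The constraints are linear and feasible, so the score equations have Lagrange multipliers $\theta_u$. The minimizer is then $p_{uv}=\psi(\theta_u-\theta_v)$, where $\psi(x)$ is the point of $[0,1]$ nearest to $\frac12+x$.

The feasible set is a flow polytope with integer data, so its vertices are tournaments. Take for $T_0$ a vertex of the smallest face containing $p$. It contains $uv$ whenever $p_{uv}=1$. Setting $V_i=\{v: i/4\le\theta_v<(i+1)/4\}$ gives (i).

For (ii), orient the pairs independently with probabilities $p_{uv}$. By (2) and Jensen's inequality, the expected number of 3-cycles is at most $N_{\mathbf s}$. Consider three vertices in one layer, and let $\alpha,\beta,\gamma$ be the cyclic differences of their $\theta$-values. Then $\alpha+\beta+\gamma=0$ and $\alpha^2+\beta^2+\gamma^2\le\frac18$. The three vertices form a 3-cycle with probability

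$$\tfrac14+\alpha\beta+\beta\gamma+\gamma\alpha=\tfrac14-\tfrac12(\alpha^2+\beta^2+\gamma^2)\ge\tfrac3{16},$$

and (ii) follows.

Finally, $s_u+\frac12=\sum_{v\in[n]}\psi(\theta_u-\theta_v)$, so listing the vertices by increasing $\theta$ sorts the scores. Let $A$ be the initial segment of this list that ends after $\lfloor n_i/2\rfloor$ vertices of $V_i$. Since $p_{uv}\ge\frac14$ within a layer,

$$\lambda_{\mathbf s}\ge\varphi(A)=\sum_{u\in A,\ v\notin A}p_{uv}\ge\frac{n_i^2-1}{16}.\qquad\square$$

By (i), the layer indices within any 3-cycle of $T_0$ differ by at most 4. The next lemma limits how far another tournament can differ from $T_0$.

**Lemma 9** *Let $T\in\mathcal T(\mathbf s)$, and let $d_v$ be the number of pairs containing $v$ on which $T$ and $T_0$ differ. Then $\sum_vd_v^2\le24N_{\mathbf s}$.*

**Proof.** Let $A$ and $B$ be the out-neighborhoods of $v$ in $T$ and in $T_0$. Then $\varphi(A)$ and $\varphi(B)$ count the 3-cycles through $v$ in $T$ and in $T_0$, respectively. Since $|A\setminus B|=|B\setminus A|=d_v/2$, equation (3) gives

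$$\varphi(A)+\varphi(B)=\varphi(A\cup B)+\varphi(A\cap B)+d_v^2/4\ge d_v^2/4.$$

Summed over $v$, the left side equals $6N_{\mathbf s}$. □

### 3.5 The Constructions

We apply Lemma 3 to two kinds of families. For $X\subseteq[n]$, let $W(X)$ be the set of $T\in\mathcal T(\mathbf s)$ that agree with $T_0$ on every pair meeting $X$. Let $t(X)$ be the number of 3-cycles of $T_0$ meeting $X$. For an arc $e$, let $c_T(e)$ be the number of 3-cycles of $T$ containing both ends of $e$.

**Lemma 10**

(i) *The family $W(X_1),\dots,W(X_q)$ has cost at most $\max\{q,t(X_1),\dots,t(X_q)\}$.*

(ii) *Let $F$ be a set of at most $q^2$ arcs, where $q$ is a positive integer. Suppose that $\sum_{e\in S}c_T(e)\le k$ for all $T\in\mathcal T(\mathbf s)$ and all $S\subseteq F$ with $|S|\le q$. Then $\{T\in\mathcal T(\mathbf s):T\supseteq F\}$ is the intersection of a family of cost at most $k$.*

**Proof.** (i) If $T\in W(X)$, then $T-X$ and $T_0-X$ have the same score vector. By (2), exactly $t(X)$ of the 3-cycles of $T$ meet $X$, and only their reversals leave $W(X)$.

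Now let $T\notin W(X)$. A reversal that takes $T$ into $W(X)$ meets $X$, so at least two of its pairs meet $X$. These must be exactly the pairs meeting $X$ on which $T$ and $T_0$ differ. They determine the triangle, so $T$ has at most one neighbor in $W(X)$.

(ii) Split $F$ into at most $q$ parts $F_j$, each with at most $q$ arcs, and put $W_j=\{T:T\supseteq F_j\}$. A reversal that leaves $W_j$ uses an arc of $F_j$, so there are at most $k$ of these at any tournament.

Given $T$, choose an arc $e_j\in F_j\setminus T$ for each $j$ with $T\notin W_j$. A reversal that takes $T$ into $W_j$ contains both ends of $e_j$, and $\sum_jc_T(e_j)\le k$. □

**Proof of Theorem 4.** All implied constants below are absolute.

(a) Combine Lemmas 1 and 5.

(b) The forest of Lemma 6 has at most $n-1$ arcs, and $c_T(e)\le n-2$ always. Apply Lemma 10(ii) with $q=\lceil\sqrt{n-1}\,\rceil$, and then Lemma 3.

(c) For any partition $X_1,\dots,X_q$ of $[n]$, the sets $W(X_j)$ intersect in $\{T_0\}$. By Lemmas 3 and 10(i), it suffices to bound $q$ and the numbers $t(X_j)$.

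By Lemma 8, every layer has $O(\sqrt\lambda)$ vertices, so each vertex lies in $O(\lambda)$ 3-cycles of $T_0$. List the vertices layer by layer, and charge each 3-cycle of $T_0$ to its first vertex. Cut the list into intervals $X_j$, ending an interval as soon as its charge reaches $\sqrt N$. There are at most $\sqrt N+1$ intervals, each with charge at most $\sqrt N+O(\lambda)$.

A 3-cycle that meets $X_j$ but is charged to an earlier interval lies within four layers of the first vertex of $X_j$. There are $O(\lambda^{3/2})$ such triples. Thus $t(X_j)\le\sqrt N+O(\lambda^{3/2})$, which gives the first bound.

For the second bound, charge each 3-cycle to all three of its vertices and use the threshold $\sqrt{3N}$. Then $q\le\sqrt{3N}+1$ and $t(X_j)\le\sqrt{3N}+O(\lambda)$.

(d) We use a forest where the layers are large and the sets $W(X)$ elsewhere. Put $r=3N^{3/10}$. Call an index $i$ *big* if $n_i>r$, and *heavy* if it is within distance 4 of a big index. Since $\binom x3\ge x^3/27$ for $x\ge3$, Lemma 8(ii) gives

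$$\sum_{i\text{ big}}n_i\le r^{-2}\sum_{i\text{ big}}n_i^3\le16N^{2/5}.$$

Every layer that is not big is smaller than every big layer. Hence, for each integer $h\ge0$,

$$\sum_{i\text{ within distance $h$ of a big index}}n_i\le16(2h+1)N^{2/5}.\tag{6}$$

Let $Y$ be the union of the heavy layers and let $X=[n]\setminus Y$. By (6), $|Y|\le144N^{2/5}$.

Each vertex of $X$ lies in at most $(9r)^2=O(N^{3/5})$ 3-cycles of $T_0$. Charge each 3-cycle to all three of its vertices and cut $X$ as in (c), with threshold $N^{3/5}$. This gives $O(N^{2/5})$ sets $X_j$ with $t(X_j)=O(N^{3/5})$. So $W(X)$ is the intersection of a family of cost $O(N^{3/5})$.

Restriction to $Y$ is a bijection from $W(X)$ to the tournaments on $Y$ with the score vector of $T_0[Y]$. It preserves $\operatorname{sgn}$ up to a fixed factor. Apply Lemma 7 to this score vector, or take $F=\emptyset$ if $Y$ is empty. We obtain a forest $F$ on $Y$ with

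$$\operatorname{sgn}\bigl(W(X)\cap\{T:T\supseteq F\}\bigr)\ne0.\tag{7}$$

It remains to bound the cost of imposing $F$. Say that a vertex $w$ *separates* two other vertices if it beats exactly one of them. Let an arc $e\in F$ have ends $u\in V_i$ and $v\in V_j$, where $i\le j$.

There cannot be two consecutive non-heavy indices between $i$ and $j$. Otherwise, by Lemma 8(i), no arc of $T_0[Y]$ would leave the part of $Y$ below them. By (3), the same would hold in every tournament on $Y$ with these scores. The pair $\{u,v\}$ would then have only one possible orientation, contrary to Lemma 7.

It follows that every index in $[i-2,j+2]$ is within distance 6 of a big index. Every vertex that separates $u$ and $v$ in $T_0$ lies in one of these layers, so by (6) there are at most $208N^{2/5}$ such vertices. The third vertex of a 3-cycle separates the other two. Hence, for any $T\in\mathcal T(\mathbf s)$, in the notation of Lemma 9,

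$$c_T(e)\le208N^{2/5}+d_u+d_v.$$

Take $q=\lceil12N^{1/5}\rceil$, so that $|F|\le q^2$, and let $S\subseteq F$ have at most $q$ arcs. Each vertex meets at most two arcs of $S$, so $\sum_v\deg_S(v)^2\le4q$. The Cauchy–Schwarz inequality and Lemma 9 give

$$\sum_{e\in S}c_T(e)\le208qN^{2/5}+\sqrt{96qN}=O(N^{3/5}).$$

By Lemma 10(ii), the set in (7) is the intersection of a family of cost $O(N^{3/5})$. Lemma 3 completes the proof. □

**Remark 3.** For regular tournaments, with $n=2m+1$, the constant in (b) can be improved by using the matching $F=\{2i\to2i-1:1\le i\le m\}$; compare the coefficient computations in [13]. Summing over all tournaments on $[n]$ gives

$$\sum_T\operatorname{sgn}T\prod_vx_v^{s_v(T)}=\prod_{i<j}(x_j-x_i)=\sum_\pi\operatorname{sgn}(\pi)\prod_vx_v^{\pi(v)},$$

where $\pi$ runs over the bijections $[n]\to\{0,\dots,2m\}$. Requiring $T\supseteq F$ multiplies this polynomial by $\prod_i\sum_{l\ge0}(x_{2i-1}/x_{2i})^l$.

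A bijection then contributes to the coefficient of $\prod_vx_v^m$ exactly when $\pi(n)=m$ and $(\pi(2i-1),\pi(2i))=(m-l_i,m+l_i)$ for some permutation $(l_i)$ of $1,\dots,m$. These bijections differ by permuting pairs, so they all have the same sign. Thus $|\mu_{\mathbf s}(F)|=m!$. Since $c_T(e)\le m$, Lemmas 3 and 10(ii) and part (a) give

$$\sqrt{\frac{m(m+1)(2m+1)}6}=\sqrt{N_{\mathbf s}}\ \le\ f(\mathbf s)\ \le\ m\lceil\sqrt m\,\rceil.$$

The two sides differ by a factor $\sqrt3+o(1)$. For even $n$, near-regular score vectors also have $N_{\mathbf s}\sim n^3/24$ by (2). Together with (a) and (b), this gives $\max_{\mathbf s}f(\mathbf s)=\Theta(n^{3/2})$.

**Remark 4.** We do not know whether $f(\mathbf s)=O(\sqrt{N_{\mathbf s}})$ holds for all score vectors. By Theorem 4, a sequence along which $f(\mathbf s)/\sqrt{N_{\mathbf s}}\to\infty$ must have both $N_{\mathbf s}=o(n^3)$ and $\lambda_{\mathbf s}/\sqrt{N_{\mathbf s}}\to\infty$.
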